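\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal Noise Level Estimation in Matrix Completion\\ with Mixed Data Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood methods for matrix completion take the distribution and dispersion of the entries as known. We determine how well the noise level can be learned from the data. An $n_1\times n_2$ table has independent entries of unknown, possibly different types. Its mean has rank at most $r$, and about $n$ entries are observed, each once. Over a polynomial range of shapes, ranks and sampling rates, the minimax rate for the average noise variance is
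\[
\frac{r\sqrt{n_1n_2}}{n\log^2 r}.
\]
A polynomial time estimator attains it with no condition on the singular values. The lower bound holds already for Gaussian data and for binary data. The rate is smaller than the optimal completion error $r(n_1\vee n_2)/n$. In particular binomial, Poisson and negative binomial data can be told apart at sample sizes where completion is impossible.
\end{abstract}

\section{Introduction}

Matrix completion estimates a low rank matrix from a sample of its entries. For non-Gaussian entries the standard tool is a penalized likelihood (Gunasekar et al., 2014; Lafond, 2015). Alaya and Klopp (2019) and Sun and Wells (2020) extended it to tables whose columns have different types. Their guarantees take the type and dispersion of every column as given. Inspection distinguishes counts from continuous values, but it does not distinguish Poisson from negative binomial counts or reveal a Gaussian variance. Sun and Wells raise this issue and describe a software routine for detecting the type, for which they give no guarantee.

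The difficulty is that each entry has its own mean and is seen at most once. For example, pooled Poisson counts with Gamma distributed means are exactly negative binomial. Only the rank constraint separates variation among the means from noise. The basic quantity to learn is therefore the \emph{noise level}, the average variance of the entries. It determines the dispersion of each standard type. It is also the best possible squared prediction error, and so must be subtracted from a validation error to judge a completion.

Existing estimates use the residuals of a completion. They are accurate enough for entrywise inference when all singular values are large (Xia and Yuan, 2021; see also Chen et al., 2019, and Farias et al., 2022). In general their guarantee is the squared completion error, whose optimal order is $r(n_1\vee n_2)/n$ (Klopp, 2015). Estimators for fully observed matrices of fixed rank are given by Gavish and Donoho (2014) and Passemier et al.\ (2017). Carpentier et al.\ (2018) showed that a weak low rank matrix can hide in noise of unknown variance, which rules out adaptive confidence sets. To our knowledge the optimal rate for growing rank was unknown, even for a fully observed Gaussian matrix.

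Our main result is stated informally here and precisely in Section~\ref{sec:theory}.

\begin{thm}[Informal]
Suppose the mean of the table has rank at most $r$ and $n$ entries are observed on average. The minimax rate for the noise level is
\begin{equation}\label{eq:rate}
\varepsilon=\frac{r\sqrt{n_1n_2}}{n\log^2(er)}.
\end{equation}
It is attained in polynomial time without knowledge of the data types.
\end{thm}

Thus the noise level and the type can be learned before the matrix can. For square tables the sample size needed is smaller by a factor $\log^2 r$. For tall tables the saving is polynomial: if $n_1=n_2^2$, $r=n_2^{1/4}$ and $n=n_2^{1.9}$, then $\varepsilon\to0$ although almost every row is empty. In the other direction, weak components hide an amount of variance that is nearly linear in $r$, so the parametric rate $n^{-1/2}$ is out of reach as the rank grows.

Several ingredients come from earlier work. Pairing polynomial approximation with moment matching goes back to Lepski et al.\ (1999) and Cai and Low (2011), and our use of Chebyshev polynomials follows Wu and Yang (2019). Kong and Valiant (2017, 2018) and Khetan and Oh (2019) estimate spectral moments by sums over cycles and walks. The closest minimax results are those of Th\'epaut and Verzelen (2024), on Schatten norms of a fully observed matrix with known Gaussian noise, and Comminges et al.\ (2021), on the noise level in the sparse vector model. The scale $\sqrt{n_1n_2}$ is familiar from subspace estimation (Montanari and Sun, 2018; Cai et al., 2021). Two further steps give the sharp rate. We estimate the $\ell$th spectral moment at a cost $C^\ell$, with no factorial loss, for arbitrary independent noise and missing entries. We also build low rank components whose effect on the likelihood is exactly that of noise to first order in their variance.

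Section~\ref{sec:prelim} collects background, and Section~\ref{sec:model} gives the model and the idea of the estimator. The results are in Section~\ref{sec:theory} and the algorithm is in Section~\ref{sec:alg}. Appendix A proves the theorems using the lemmas of Appendix B.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mean parametrization and data types}

In terms of its mean $\mu$, each type considered by Sun and Wells has a quadratic variance function.
\begin{center}
\begin{tabular}{lll}
\hline
Type & Variance & Dispersion\\
\hline
Gaussian & $\sigma^2$ & $\sigma^2>0$\\
Gamma & $\phi\mu^2$ & $\phi>0$\\
Bernoulli, binomial & $\mu+\phi\mu^2$ & $\phi=-1/\text{number of trials}$\\
Poisson & $\mu+\phi\mu^2$ & $\phi=0$\\
Negative binomial & $\mu+\phi\mu^2$ & $\phi>0$\\
\hline
\end{tabular}
\end{center}
For counts, detecting the type amounts to finding the sign of $\phi$.

\subsection{Matrix norms}

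We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. The diagonal part of $A$ is $\diag(A)$, and $\off(A)=A-\diag(A)$. Constants $C,c$ are absolute unless a subscript or the text says otherwise, and may change from line to line.

\begin{prop}[Tropp, 2016, Theorems I and 5.1]\label{prop:tropp}
Let $A_i$ be independent random matrices with both dimensions at most $d$, where $d\ge2$. If they are centered, then
\[
\E\Big\|\sum A_i\Big\|^2\le C\log d\,\Big(\Big\|\sum\E A_iA_i^\top\Big\|\vee\Big\|\sum\E A_i^\top A_i\Big\|\Big)+C\log^2 d\;\E\max_i\|A_i\|^2 .
\]
If they are positive semidefinite, then $\E\|\sum A_i\|\le C\|\sum\E A_i\|+C\log d\;\E\max_i\|A_i\|$.
\end{prop}

\begin{prop}[F\"uredi--Koml\'os count; Anderson et al., 2010, Section 2.1 and Lemma 2.1.23]\label{prop:fk}
Up to relabeling of vertices, at most $2^\ell\ell^{3(\ell-2v+2)}$ closed walks of length $\ell$ visit exactly $v$ vertices and use each of their edges at least twice.
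\end{prop}

\subsection{A Chebyshev polynomial}

Let $T_L$ be the Chebyshev polynomial of degree $L$, and put
\[
g(x)=\frac{1-T_L(1-2x)}{2L^2}=\sum_{\ell=1}^L a_\ell x^\ell .
\]
Then $g(\sin^2\theta)=L^{-2}\sin^2L\theta$. The coefficients of $T_L(1-2x)$ alternate in sign, so their absolute sum is $T_L(3)\le6^L$. Hence
\begin{equation}\label{eq:g}
a_1=1,\qquad \sum_\ell|a_\ell|\le6^L,\qquad 0\le g(x)\le x\wedge L^{-2}\quad\text{on }[0,1].
\end{equation}

\section{Model Specification}\label{sec:model}

\subsection{Set up and assumptions}

Let $X\in\mathbb R^{n_1\times n_2}$ have independent entries, with $n_1\ge n_2$ after transposing if necessary. Write $M=\E X$ and $\sigma_{ij}^2=\Var X_{ij}$, and suppose $\rank M\le r$. We observe $\delta_{ij}$ and $Y_{ij}=\delta_{ij}X_{ij}$, where the $\delta_{ij}$ are independent Bernoulli$(p)$ variables, independent of $X$. The target is
\[
\bar\sigma^2=\frac1{n_1n_2}\sum_{i,j}\sigma_{ij}^2 .
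\]
Put $n=pn_1n_2$ and $k=p\sqrt{n_1n_2}$, so that \eqref{eq:rate} reads $\varepsilon=r/(k\log^2(er))$.

\begin{assumption}\label{as:tail}
$\E\exp(|X_{ij}|/b)\le2$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{as:range}
For a fixed $\alpha\in(0,1)$, we have $k\ge n_1^\alpha$ and $1\le r\le n_2n_1^{-\alpha}$.
\end{assumption}

Assumption~\ref{as:tail} holds for all the types above when their parameters lie in compact sets. Every entry may have a different unknown law. The exponent $\alpha$ may be arbitrarily small. The estimator is given $p,b,r$ and $\alpha$. Since a submatrix also has rank at most $r$, the results apply to any block of columns that meets the assumptions.

\subsection{Estimation Procedure}

Rescale so that $b=1$. For a data-sized matrix such as $Y$, let $Y_i\in\mathbb R^{n_2}$ denote its $i$th row. As in Lounici (2014), define
\[
G_i=k^{-1}\big\{Y_iY_i^\top-(1-p)\diag(Y_iY_i^\top)\big\}.
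\]
Let $\omega=k/(n_1n_2)$ and $B=\sqrt\omega M$, and let $D_i$ be diagonal with entries $\omega\sigma_{ij}^2$. Then
\begin{equation}\label{eq:mean}
\E G_i=B_iB_i^\top+D_i,\qquad \sum_i\tr D_i=k\bar\sigma^2 .
\end{equation}

We use half of the rows to project out the strong directions of $B$ and to make a first guess at the diagonal part. On the other half, what remains has mean $S+\Delta$ up to the projection. Here $S\succeq0$ has rank at most $r$ and bounded norm, and $\Delta$ is the small error of the guess. We need $\tr\Delta$, and the plain trace has bias $\tr S$, of order $r$.

The eigenvalues of $S$ lie below the noise, so they cannot be removed one at a time. However, if $\|S\|\le1$, then $\tr g(S+\Delta)\approx\tr\Delta+\tr g(S)$, and $\tr g(S)\le r/L^2$ by \eqref{eq:g}. Estimating $\tr g(S+\Delta)$ costs a factor $C^L$, so we take $L$ of order $\log r$.

\section{Theoretical Properties}\label{sec:theory}

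\begin{thm}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{as:range} and one of the following hold:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:tail} holds and $k\le n_2n_1^{-\alpha}$;
\item[(b)] Assumption~\ref{as:tail} holds, all $\sigma_{ij}^2$ are equal, and $k\le n_1^{1-\alpha}$;
\item[(c)] $p=1$ and $X_{ij}\sim N(M_{ij},\sigma^2)$ with $\sigma\le b$, with no bound on $M$.
\end{enumerate}
For $n_1\ge n_0(\alpha)$, the randomized polynomial time estimator of Section~\ref{sec:alg} satisfies
\[
\P\big(|\widehat\sigma^2-\bar\sigma^2|\le C_\alpha b^2\varepsilon\big)\ge0.9 .
\]
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{as:range} holds and $r\ge r_0(\alpha)$. Let $\mathcal P$ be either of the following models, with $\rank M\le r$ and $\|M\|_\infty\le1$:
\begin{enumerate}
\item[(G)] $X_{ij}\sim N(M_{ij},\sigma^2)$ with $\sigma^2\in[1/4,1]$;
\item[(B)] $X_{ij}\in\{-1,1\}$ with mean $M_{ij}$.
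\end{enumerate}
Every estimator $\widetilde\sigma^2$, whatever its running time, satisfies
\[
\sup_{\mathcal P}\ \P\Big(|\widetilde\sigma^2-\bar\sigma^2|\ge c_\alpha\Big(\varepsilon\wedge\frac1{\log n_1}\Big)\Big)\ge0.4 .
\]
\end{thm}

Both models satisfy Assumption~\ref{as:tail} with $b=4$. So $\varepsilon$ is the minimax rate in each of (a), (b) and (c) whenever $r\ge r_0(\alpha)$ and $\varepsilon\le1/\log n_1$. The last condition is automatic in case (c). For square tables with $r$ a power of $n_1$, it holds down to $n\asymp rn_1/\log r$, below the sample size needed for completion.

\begin{rem}
Some upper limit on $k$ is necessary in case (a). Fill $r$ columns with independent random signs and the rest with zeros. The signs can be read as mean or as noise, so an error of order $r/n_2$ is unavoidable when variances are arbitrary. This exceeds $\varepsilon$ once $k>n_2$.
\end{rem}

\begin{cor}[Data type detection]\label{cor:type}
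In case (a), suppose $\sigma_{ij}^2=aM_{ij}+\phi M_{ij}^2$, with $a=1$ for counts and $a=0$ for Gamma data. Suppose also $\|M\|_F^2\ge\mu_0n_1n_2$ with $\mu_0>0$. Put $\bar Y_s=n^{-1}\sum_{i,j}Y_{ij}^s$ and
\[
\widehat\phi=\frac{\widehat\sigma^2-a\bar Y_1}{\bar Y_2-\widehat\sigma^2}.
\]
There are $c,C$ depending on $\alpha,b,\mu_0$ such that $|\widehat\phi-\phi|\le C\varepsilon$ with probability at least $0.85$ when $\varepsilon\le c$. On that event, comparing $\widehat\phi$ with $\pm C\varepsilon$ identifies counts as binomial, Poisson or negative binomial, provided $\phi=0$ or $|\phi|>2C\varepsilon$.
\end{cor}

\section{Algorithm Framework}\label{sec:alg}

Let $\Lambda$ be a large absolute constant and $c_0$ a small one, and set $L=1\vee\lfloor c_0\alpha\log r\rfloor$. In case (c), first multiply $X$ on the left by a uniformly random orthogonal matrix.

\begin{enumerate}
\item Assign each row to $I_1$ or $I_2$ by a fair coin. If either set is empty, output $0$.
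\item Put $G=\sum_{i\in I_1}G_i$. Let $\Pi$ project onto the orthogonal complement of eigenvectors for its $r$ largest eigenvalues, and put $Q=\Pi G\Pi$.
\item In case (a), let $\widehat D$ be $\diag(Q)$ with entries clipped to $[0,2k/n_2]$. In cases (b) and (c), let $\widehat D=(n_2-r)^{-1}(\tr Q)I$.
\item For $i\in I_2$ put $H_i=\Lambda^{-1}\Pi(G_i-\widehat D/|I_2|)\Pi$. For $\ell\le L$, let $\Psi_\ell$ be the average, over $n_2^2$ independent uniform colorings $\chi:I_2\to[\ell]$, of
\begin{equation}\label{eq:psi}
\Psi_\ell(\chi)=\frac{\ell^\ell}{\ell!}\sum_{A\subseteq[\ell]}(-1)^{\ell-|A|}\tr\Big[\Big(\sum_{i:\chi(i)\in A}H_i\Big)^{\ell}\Big].
\end{equation}
\item Put $\widehat t_2=\tr\widehat D+\Lambda\sum_{\ell\le L}a_\ell\Psi_\ell$. Obtain $\widehat t_1$ by exchanging $I_1$ and $I_2$. Output $\widehat\sigma^2=(\widehat t_1+\widehat t_2)/k$.
\end{enumerate}

Step 4 uses the color coding of Alon et al.\ (1995) to sum $\tr(H_{i_1}\cdots H_{i_\ell})$ over distinct rows. Since $2^L\le2r$, it needs only polynomially many matrix products.

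\section{Concluding Remarks}

We placed the rank constraint on the mean. For Gaussian columns with a common variance this agrees with the natural parameter model of Sun and Wells. For nonlinear links the models differ, and our upper bound does not cover the natural parameter version.

Theorem~\ref{thm:lower} concerns Gaussian and binary data. It does not show that Corollary~\ref{cor:type} is optimal within a given count family, where higher moments carry more information. We also leave open the range $\varepsilon>1/\log n_1$, and nearly square tables with $n_1^{-o(1)}\le p<1$. The constants have not been optimized, and we make no claim about performance at moderate sizes.

\section*{References}
{\small\setlength{\parindent}{0pt}
Alaya, M. and Klopp, O. (2019). Collective matrix completion. \emph{JMLR} 20.\par
Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.\par
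Anderson, G., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge.\par
Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices. \emph{Ann. Statist.} 49.\par
Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.\par
Carpentier, A., Klopp, O., L\"offler, M. and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \emph{Bernoulli} 24.\par
Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. \emph{PNAS} 116.\par
Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49.\par
Farias, V., Li, A. and Peng, T. (2022). Uncertainty quantification for low-rank matrix completion with heterogeneous and sub-exponential noise. \emph{AISTATS}.\par
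Gavish, M. and Donoho, D. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Trans. Inform. Theory} 60.\par
Gunasekar, S., Ravikumar, P. and Ghosh, J. (2014). Exponential family matrix completion under structural constraints. \emph{ICML}.\par
Khetan, A. and Oh, S. (2019). Spectrum estimation from a few entries. \emph{JMLR} 20.\par
Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.} 9.\par
Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.\par
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.\par
Lafond, J. (2015). Low rank matrix completion with exponential family noise. \emph{COLT}.\par
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.\par
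Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli} 20.\par
Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71.\par
Passemier, D., Li, Z. and Yao, J. (2017). On estimation of the noise variance in high dimensional probabilistic principal component analysis. \emph{JRSS B} 79.\par
Sun, D. and Wells, M. T. (2020). Robust matrix completion with mixed data types. arXiv:2005.12415.\par
Th\'epaut, S. and Verzelen, N. (2024). Optimal estimation of Schatten norms of a rectangular matrix. \emph{Ann. Statist.} 52.\par
Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}.\par
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.\par
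Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. \emph{JRSS B} 83.\par}

\section*{Appendix A: Theoretical Results}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Take $b=1$. Call an event \emph{likely} if it has probability at least $0.999$ for $n_1\ge n_0(\alpha)$. By Markov's inequality, a nonnegative variable is likely at most $C$ times its mean. We intersect fewer than $100$ likely events.

\paragraph{Basic bounds.} Put $W=Y/\sqrt k-B$ and $\zeta_{ij}=(p/k)(Y_{ij}^2-\E Y_{ij}^2)-2B_{ij}W_{ij}$. Let $Z_i$ be diagonal with entries $\zeta_{ij}$. Then
\begin{equation}\label{eq:dec}
G_i-\E G_i=B_iW_i^\top+W_iB_i^\top+\off(W_iW_i^\top)+Z_i .
\end{equation}
The pairs $(W_{ij},\zeta_{ij})$ are centered and independent. Assumption~\ref{as:tail} gives $\E|X_{ij}|^s\le s!$ for integers $s\ge1$. Hence $|M_{ij}|\le1$, and for $s\ge2$,
\begin{equation}\label{eq:mom}
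\E|W_{ij}|^s\le\frac{2^ss!\,k^{-(s-2)/2}}{\sqrt{n_1n_2}},\quad
\E\max_{i,j}W_{ij}^2\le\frac{C\log^2n_1}{k},\quad
\E\zeta_{ij}^2\le\frac{C}{n_1n_2},\quad \sigma_{ij}^2\le2 .
\end{equation}
In case (c), $W_{ij}\sim N(0,\sigma^2/k)$ and $\zeta_{ij}=W_{ij}^2-\E W_{ij}^2$, so \eqref{eq:mom} holds for every $M$.

Let $\Sigma=B^\top B$. We claim that, likely,
\begin{equation}\label{eq:lev}
\vartheta:=\max_iB_i^\top(I+\Sigma)^{-1}B_i\le Cn_1^{-\alpha}.
\end{equation}
In cases (a) and (b), $\vartheta\le\max_i\|B_i\|^2\le k/n_1$. In case (c), the rotation preserves the law of the noise and makes the column space of $M$ uniformly random. The diagonal entries of the projection onto that space are Beta variables, likely all at most $C(r+\log n_1)/n_1$. Their maximum bounds $\vartheta$. We condition on such a rotation. From now on we use only \eqref{eq:mom}, \eqref{eq:lev} and the rank of $B$.

\paragraph{The split.} For $h=1,2$ let $\Sigma_h=\sum_{I_h}B_iB_i^\top$ and $D^{(h)}=\sum_{I_h}D_i$. Proposition~\ref{prop:tropp}, applied to the random signs of the split, gives
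\[
\E\big\|(I+\Sigma)^{-1/2}(\Sigma_1-\Sigma_2)(I+\Sigma)^{-1/2}\big\|^2\le C\vartheta\log^2n_1\to0 .
\]
This norm is thus likely at most $1/2$. Also $\E\|D^{(1)}-D^{(2)}\|_F^2=\sum_i\|D_i\|_F^2\le4\omega^2n_1n_2\le4$. So likely both halves are nonempty and
\begin{equation}\label{eq:split}
\Sigma\preceq4\Sigma_1+I,\qquad\|D^{(1)}-D^{(2)}\|_F\le C .
\end{equation}
Condition on such a split.

\paragraph{The projection.} Let $B',W'$ consist of the rows in $I_1$. Let the columns of $U$ be an orthonormal basis of the column space of $B'$. Put $K=U^\top W'$ and $Z=\sum_{I_1}Z_i$. By \eqref{eq:mean} and \eqref{eq:dec},
\begin{equation}\label{eq:G}
G=\widetilde\Sigma-K^\top K+D^{(1)}+\off(W'^\top W')+Z,\qquad
\widetilde\Sigma=(U^\top B'+K)^\top(U^\top B'+K).
\end{equation}
By Lemma~\ref{lem:noise} and \eqref{eq:mom}, each of $\|\off(W'^\top W')\|$, $\|K\|$, $\|Z\|_F$ and $|\tr Z|$ is likely at most $C$.

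In case (a) set $\tau=0$; the entries of $D^{(1)}$ lie in $[0,2k/n_2]\subseteq[0,2]$. In cases (b) and (c) define $\tau$ by $D^{(1)}=\tau I$. In all cases $\|G-\tau I-\widetilde\Sigma\|\le C$. Since $\widetilde\Sigma\succeq0$ has rank at most $r$, Weyl's inequality gives $\|Q-\tau\Pi\|\le C$. Hence $\|\Pi\widetilde\Sigma\Pi\|\le C$, and then $\|B'\Pi\|\le C+\|K\|$. With \eqref{eq:split} this gives
\begin{equation}\label{eq:proj}
\|\Pi\Sigma\Pi\|\le C .
\end{equation}

\paragraph{The first guess.} As $\Pi$ commutes with $G$, the matrices $Q-\tau\Pi$ and $G-\tau I$ differ by a matrix of rank at most $r$. So \eqref{eq:G} gives
\[
Q-\tau\Pi=D^{(1)}-\tau I+\off(W'^\top W')+Z+R,\qquad\rank R\le3r .
\]
All other terms have bounded norm, so $\|R\|\le C$ and $\sum_j|R_{jj}|\le\|R\|_*\le Cr$. In case (a), clipping gives
\[
\|\widehat D-D^{(1)}\|_F^2\le\sum_j\Big\{\frac{2k}{n_2}\wedge(|R_{jj}|+|Z_{jj}|)\Big\}^2
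\le\frac{4k}{n_2}\sum_j|R_{jj}|+2\|Z\|_F^2\le C(1+rn_1^{-\alpha}).
\]
In cases (b) and (c), taking traces gives $\|\widehat D-D^{(1)}\|_F^2\le Cr^2/n_2\le Crn_1^{-\alpha}$. Put $\Delta=D^{(2)}-\widehat D$. By \eqref{eq:split} and $r\le n_1$,
\begin{equation}\label{eq:Delta}
\|\Delta\|_F^2\le Cr^{1-\alpha}.
\end{equation}

\paragraph{The second half.} Condition on data in $I_1$ for which \eqref{eq:proj} and \eqref{eq:Delta} hold. We check the hypotheses of Lemma~\ref{lem:trace} with $d=n_2$. With $\Delta_i=D_i-\widehat D/|I_2|$ we have $\Lambda\E H_i=\Pi(B_iB_i^\top+\Delta_i)\Pi$.

First, $\|\sum_{i\in V}\Delta_i\|\le C$ for every $V\subseteq I_2$. In case (a) the sum is a difference of two diagonal matrices with entries in $[0,2]$. In the other cases it equals $(|V|/|I_2|)\Delta$, and $\Delta$ is scalar with norm $\|\Delta\|_F/\sqrt{n_2}\le C$. With \eqref{eq:proj}, this gives $\|\sum_V\E H_i\|\le C/\Lambda$.

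Second, let $F$ be symmetric and $F'=\Pi F\Pi$. By \eqref{eq:dec}, \eqref{eq:mom} and \eqref{eq:proj},
\[
\Lambda^2\sum_{I_2}\Var\langle F,H_i\rangle
\le C\sum_{I_2}\Big(\frac{\|F'B_i\|^2}{\sqrt{n_1n_2}}+\frac{\|F'\|_F^2}{n_1n_2}\Big)
\le\frac{C\|F\|_F^2}{n_2}.
\]
Both hypotheses therefore hold for a large absolute $\Lambda$.

Finally, $\|\Pi B_i\|^2\le\vartheta\|\Pi(I+\Sigma)\Pi\|\le Cn_1^{-\alpha}$ and $\sum_i\|\Pi B_i\|^2\le Cr$. Centering the $\Delta_i$ at their average shows $\sum\|\Delta_i\|_F^2\le\sum\|D_i\|_F^2+\|\Delta\|_F^2$. Thus $\sum\|\E H_i\|_F^2\le Cr^{1-\alpha}$. Put $\bar H=\sum_{I_2}\E H_i$. Lemma~\ref{lem:trace} and \eqref{eq:g} show that, likely,
\begin{equation}\label{eq:stoch}
\Big|\sum_\ell a_\ell\Psi_\ell-\tr g(\bar H)\Big|\le C^Lr^{1-\alpha}.
\end{equation}

\paragraph{Conclusion.} We have $\Lambda\bar H=S+\Pi\Delta\Pi$, where $S=\Pi\Sigma_2\Pi\succeq0$ has rank at most $r$. We may assume $\|S\|,\|\Delta\|\le\Lambda$. For the linear term of $g$,
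\[
|\tr\Pi\Delta\Pi-\tr\Delta|\le\sqrt r\,\|\Delta\|_F\le Cr^{1-\alpha/2}.
\]
For $\ell\ge2$, expand $(S+\Pi\Delta\Pi)^\ell$ into $2^\ell$ words. A word containing $\Delta$ has trace at most $\Lambda^{\ell-2}\|\Delta\|_F(\|S\|_F\vee\|\Delta\|_F)\le C\Lambda^{\ell-2}r^{1-\alpha/2}$ in absolute value. Hence
\[
\big|\Lambda\tr g(\bar H)-\tr\Delta-\Lambda\tr g(S/\Lambda)\big|\le C^Lr^{1-\alpha/2}.
\]
By \eqref{eq:g}, $0\le\tr g(S/\Lambda)\le r/L^2$. Combining this with \eqref{eq:stoch},
\[
|\widehat t_2-\tr D^{(2)}|\le\Lambda r/L^2+C^Lr^{1-\alpha/2}.
\]
For small $c_0$ we have $C^L\le Cr^{\alpha/4}$, so the right side is at most $C_\alpha r/\log^2(er)$. The same holds for $\widehat t_1$. Add the two bounds, divide by $k$ and use \eqref{eq:mean}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}}

Since $r\le n_1$, taking $r_0$ large also makes $n_1$ and $k$ large. Take $q,\kappa,\eta$ and $s(x)=\sqrt{\kappa x/k}$ from Lemma~\ref{lem:component}. For a small constant $c_1$, set
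\[
N=\lfloor r/q\rfloor,\qquad L=\lceil2\log_2N\rceil,\qquad
\beta=\frac1{18L^2}\wedge\frac{c_1k}{N\log n_1}.
\]
Let $\nu_0,\nu_1$ be the measures of Lemma~\ref{lem:prior}, with means $m_0,m_1$.

\paragraph{Two priors.} Under prior $h\in\{0,1\}$, draw $x_1,\dots,x_N$ independently from $\nu_h$, and draw independent copies $\eta^{(u)}$ of $\eta$. Put
\[
M=\sum_{u=1}^Ns(x_u)\eta^{(u)},\qquad\mathcal E=\sum_{u=1}^Ns(x_u)^2 .
\]
In model (G) put $\sigma^2=1-\mathcal E$. If $\|M\|_\infty>1$ or $\mathcal E>3/4$, reset both $M$ and $\mathcal E$ to zero. Both priors are then supported on $\mathcal P$.

Consider these sums over any subset of the indices $u$, with each $x_u$ drawn from either measure. Then $\E\mathcal E\le18N\beta/k\le18c_1/\log n_1$, and the terms of $\mathcal E$ lie in $[0,1/k]$. Each $M_{ij}$ is a sum of independent centered terms bounded by $C_\alpha/\sqrt k$, with total variance $\E\mathcal E$. For small $c_1$, Bernstein's inequality and a union bound give
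\begin{equation}\label{eq:good}
\P\big(\|M\|_\infty>1/2\ \text{or}\ \mathcal E>1/2\big)\le n_1^{-2}.
\end{equation}

\paragraph{The data cannot distinguish them.} Change the law of the $x_u$ from $\nu_0$ to $\nu_1$ one index at a time. At step $u$, condition on all the other components. Let $A$ be their contribution to $M$, and $1-v$ their contribution to $\mathcal E$. Outside the event in \eqref{eq:good}, we have $\|A\|_\infty\le1/2$ and $v\ge1/2$, and adding component $u$ causes no reset. Lemma~\ref{lem:component} then applies. The total variation distance between the two laws of the data is therefore at most
\[
N(C_\alpha2^{-L}+n_1^{-2})\le C_\alpha/N+1/n_1\le0.05 .
\]

\paragraph{The noise levels differ.} Under prior $h$, the sum $\sum x_u$ has mean $Nm_h$ and variance at most $18N\beta$. We can make $N\beta$ as large as we wish by increasing $r_0$. Let $\rho=\kappa N\beta/k$. By Chebyshev's inequality, $|\mathcal E-\kappa Nm_h/k|\le\rho/8$ with probability at least $0.99$. The two centers differ by $\rho$, and each is at most $18\rho$.

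In model (G), $\bar\sigma^2=1-\mathcal E$. In model (B), $\bar\sigma^2=1-\|M\|_F^2/(n_1n_2)$. Given the $x_u$ and the global signs of the $\eta^{(u)}$, the entries of $M$ are pairwise independent, with second moment $\mathcal E$ and fourth moment at most $C_\alpha\mathcal E^2$. So $|1-\bar\sigma^2-\mathcal E|\le\mathcal E/200$ with probability at least $0.99$.

Allowing for the reset, in both models $\bar\sigma^2$ lies within $\rho/4$ of $1-\kappa Nm_h/k$ with probability at least $0.95$. On that event, an estimate with error below $\rho/4$ identifies $h$. Every test errs with probability at least $(1-0.05)/2$ under one of the priors. Under that prior, the estimation error is at least $\rho/4$ with probability at least $0.425$. Finally, $\rho\ge c_\alpha(\varepsilon\wedge1/\log n_1)$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:type}}

Let $\mu_2=\|M\|_F^2/(n_1n_2)\ge\mu_0$. Then $\bar\sigma^2-a\E\bar Y_1=\phi\mu_2$ and $\E\bar Y_2-\bar\sigma^2=\mu_2$. In particular $|\phi|\le C$. The standard deviations of $\bar Y_1$ and $\bar Y_2$ are at most $C/\sqrt n\le C/k\le C\varepsilon$. By Chebyshev's inequality and Theorem~\ref{thm:upper}, the numerator and denominator of $\widehat\phi$ are within $C\varepsilon$ of $\phi\mu_2$ and $\mu_2$ with probability at least $0.85$. The claim follows for small $\varepsilon$. \hfill$\square$

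\section*{Appendix B: Technical Lemmas}

\begin{lem}\label{lem:trace}
Let $(H_i)_{i\in\mathcal I}$ be finitely many independent random symmetric $d\times d$ matrices, and put $\bar H_V=\sum_{i\in V}\E H_i$. Suppose that for every $V\subseteq\mathcal I$ and every symmetric $F$,
\[
\|\bar H_V\|\le1,\qquad\sum_i\Var\langle F,H_i\rangle\le\|F\|_F^2/d .
\]
For $1\le\ell\le d$, the average $\Psi_\ell$ of \eqref{eq:psi} over $d^2$ independent colorings satisfies
\[
\E\big|\Psi_\ell-\tr\bar H_{\mathcal I}^\ell\big|\le C^\ell\Big(1+\sum_i\|\E H_i\|_F^2\Big).
\]
\end{lem}

\begin{proof}
Let $w_\chi(i_1,\dots,i_\ell)$ equal $\ell^\ell/\ell!$ if the $\ell$ colors are distinct, and $0$ otherwise. Inclusion--exclusion gives
\begin{equation}\label{eq:color}
w_\chi(i_1,\dots,i_\ell)=\int\prod_{t=1}^\ell\mathbf 1\{i_t\in V\}\,\lambda_\chi(dV),
\end{equation}
where $\lambda_\chi$ is a signed measure on subsets of $\mathcal I$ with total mass $|\lambda_\chi|\le(2e)^\ell$. It also gives $\Psi_\ell(\chi)=\sum w_\chi(i_1,\dots,i_\ell)\tr(H_{i_1}\cdots H_{i_\ell})$. The average of $w_\chi$ over $\chi$ is the indicator that the indices are distinct. That indicator therefore has a representation \eqref{eq:color} with the same mass bound.

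Write $H_i=\E H_i+\Xi_i$. Expand $\Psi_\ell(\chi)=\sum_{J\subseteq[\ell]}\Psi_J(\chi)$ according to the set $J$ of positions that carry a $\Xi$.

\emph{Terms with $|J|=m\ge1$.} Because $w_\chi$ vanishes on tuples with a repetition, we may require the indices in $J$ to be distinct before inserting \eqref{eq:color}. Summing over the other indices gives
\[
\Psi_J(\chi)=\int\sum_{i_1,\dots,i_m\in V\text{ distinct}}\Phi_V(\Xi_{i_1},\dots,\Xi_{i_m})\,\lambda_\chi(dV).
\]
Here $\Phi_V(A_1,\dots,A_m)=\tr(A_1P_1\cdots A_mP_m)$, and each $P_t$ is a power of $\bar H_V$, so $\|P_t\|\le1$.

Fix $V$. The inner sum is unchanged if we replace $\Phi_V$ by its symmetrization $\Phi$, viewed as a tensor on the Euclidean space of symmetric matrices. Terms with different index sets are orthogonal. Let $\mathcal C_i$ be the covariance operator of $\Xi_i$. The second moment of the inner sum is
\[
m!\sum_{\text{distinct}}\langle\Phi,(\mathcal C_{i_1}\otimes\cdots\otimes\mathcal C_{i_m})\Phi\rangle
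\le m!\,\Big\langle\Phi,\Big(\sum_i\mathcal C_i\Big)^{\otimes m}\Phi\Big\rangle\le m!\,d^{-m}\langle\Phi,\Phi\rangle .
\]
Let $\Gamma$ be a centered Gaussian symmetric matrix whose covariance operator is $d^{-1}$ times the identity. The last expression is the second moment of the degree $m$ Hermite component of $f(\Gamma)=\Phi_V(\Gamma,\dots,\Gamma)$. It is thus at most $\Var f(\Gamma)$. Since $\|\nabla f\|_F\le m\sqrt d\,\|\Gamma\|^{m-1}$, the Gaussian Poincar\'e inequality gives
\[
\Var f(\Gamma)\le m^2\,\E\|\Gamma\|^{2m-2}\le C^m .
\]
The last step uses $\E\|\Gamma\|\le C$, Gaussian concentration and $m\le d$. Integrating over $V$ and summing over $J\neq\emptyset$ gives a total expected absolute value of at most $C^\ell$.

\emph{The term $J=\emptyset$.} By \eqref{eq:color}, $|\Psi_\emptyset(\chi)|\le(2e)^\ell d$. Its average over $d^2$ colorings thus has standard deviation at most $(2e)^\ell$. Its mean is the sum of $\tr(\E H_{i_1}\cdots\E H_{i_\ell})$ over distinct indices. To compare this with $\tr\bar H_{\mathcal I}^\ell$, locate the first repetition:
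\[
1-\mathbf 1\{i_1,\dots,i_\ell\text{ distinct}\}=\sum_{s<t}\mathbf 1\{i_1,\dots,i_{t-1}\text{ distinct}\}\,\mathbf 1\{i_t=i_s\}.
\]
Represent the distinctness indicator on the right as in \eqref{eq:color}. Each pair $(s,t)$ then contributes an integral, of mass at most $(2e)^\ell$, of sums $\sum_{i\in V}\tr\{(\E H_i)P(\E H_i)P'\}$ with $\|P\|,\|P'\|\le1$. Each such sum is at most $\sum_i\|\E H_i\|_F^2$ in absolute value.
\end{proof}

\begin{lem}\label{lem:noise}
Suppose Assumption~\ref{as:range} holds. Let $W$ have at most $n_1$ rows, $n_2$ columns, and independent centered entries obeying \eqref{eq:mom}. Let $U$ be deterministic with at most $r$ orthonormal columns. For $n_1\ge n_0(\alpha)$,
\[
\P\big(\|\off(W^\top W)\|>64\big)\le2n_1^{-1/3},\qquad\E\|U^\top W\|^2\le C .
\]
\end{lem}

\begin{proof}
Let $m=\lceil\log n_1\rceil$, $\ell=4m$ and $\varsigma=2\ell/\sqrt{k\wedge n_2}$. For $2\le s\le\ell$, \eqref{eq:mom} gives $\E|W_{ij}|^s\le8(n_1n_2)^{-1/2}\varsigma^{s-2}$.

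Expand $\E\tr[\off(W^\top W)^{2m}]$ over closed walks of length $\ell$ that alternate between columns and rows. Only walks using each of their edges at least twice contribute. Suppose such a walk has $v$ vertices, of which $a$ are rows, and $f$ distinct edges. Then $v-1\le f\le\ell/2$. Also $f\ge2a$, because consecutive columns differ. Using $n_1\ge n_2$ and $n_2\varsigma^2\ge1$, all its relabelings together contribute at most
\[
n_1^an_2^{v-a}\,8^f(n_1n_2)^{-f/2}\varsigma^{\ell-2f}
\le8^{\ell/2}n_2^{v-f}\varsigma^{\ell-2f}
\le8^{\ell/2}n_2\,\varsigma^{\ell-2v+2}.
\]
Since $k\wedge n_2\ge n_1^\alpha$, we have $\ell^3\varsigma\le1/2$. Proposition~\ref{prop:fk} bounds the whole sum by $2n_232^{2m}$. Markov's inequality gives the first claim.

The columns $K_j=\sum_iW_{ij}U_i$ of $U^\top W$ are independent, and $\|\sum_j\E K_jK_j^\top\|\le8$. Apply the first part of Proposition~\ref{prop:tropp} to the block diagonal matrix with blocks $K_j$. This gives
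\[
\E\max_j\|K_j\|^2\le\frac{Cr\log n_1}{\sqrt{n_1n_2}}+\frac{C\log^4n_1}{k}\le\frac1{\log n_1}.
\]
The second part, applied to $\sum_jK_jK_j^\top$, gives the second claim.
\end{proof}

\begin{lem}\label{lem:prior}
Let $L\ge2$ and $0<\beta\le1/(18L^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments of orders $2,\dots,L$, whose means satisfy $m_1-m_0=\beta$ and $m_0,m_1\le18\beta$.
\end{lem}

\begin{proof}
By \eqref{eq:g}, the polynomial $f(x)=g(x)/x$ satisfies $f(0)=1$ and $0\le f\le\min\{1,2/(1+L^2x)\}$ on $[0,1]$. Let $P$ have degree at most $L$, with $|P(x)|\le1+L^2x$ on $[0,1]$. The Markov brothers' inequality gives
\[
|P'(0)|\le|(Pf)'(0)|+|f'(0)|\le2(2L)^2\cdot2+2L^2=18L^2 .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ with $\int(1+L^2x)\,d|\nu|\le18L^2$ and $\int P\,d\nu=P'(0)$ for every $P$ of degree at most $L$. Let $\nu_1$ and $\nu_0$ be $\beta$ times its positive and negative parts, each completed to a probability measure by an atom at zero.
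\end{proof}

\begin{lem}\label{lem:component}
There are $q=q(\alpha)$, $\kappa=\kappa(\alpha)\in(0,1/4]$ and a function $z:\mathbb Z_q\to\mathbb R$ with mean $0$ and mean square $1$ for which the following holds. Let $\eta_{ij}=\xi\,z(y_i-y_j')$, where the $y_i,y_j'$ are uniform on $\mathbb Z_q$, $\xi$ is a uniform sign, and all are independent. Thus $\rank\eta\le q$, and given $\xi$ the entries are pairwise independent.

Fix $A$ with $\|A\|_\infty\le1/2$ and $v\in[1/2,1]$. For $x\in[0,1]$ put $s(x)=\sqrt{\kappa x/k}$. Let $P_x$ be the law of the observations when, given $\eta$, the entries of $X$ are independent with mean $A+s(x)\eta$, and are either Gaussian with variance $v-s(x)^2$ or $\pm1$ valued. If $k\ge n_1^\alpha$, $n_1\ge n_0(\alpha)$, and the probability measures $\nu_0,\nu_1$ on $[0,1]$ share moments $2,\dots,L$, then
\[
\mathrm{TV}\Big(\int P_x\,\nu_0(dx),\int P_x\,\nu_1(dx)\Big)\le C_\alpha2^{-L}.
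\]
\end{lem}

\begin{proof}
\emph{Choice of $z$.} Let $t=\lceil1/\alpha\rceil$. Gauss--Hermite quadrature with $2t$ distinct nodes has positive weights and reproduces the first $2t$ standard normal moments. The Jacobian of these moments with respect to the nodes is a rescaled Vandermonde matrix, hence invertible. By the implicit function theorem, we can make the weights rational and move the nodes so as to keep those moments. Let $q$ be a common denominator of the weights, and let $z$ list the nodes with the corresponding multiplicities.

\emph{Expansion of the likelihood.} Let $h_m$ be the orthonormal Hermite polynomials. Given $\eta$, the likelihood ratio of an observed entry $e$ against $x=0$ is
\[
\sum_{m\ge0}s(x)^mh_m(\eta_e)\varphi_{e,m}(X_e),
\]
where $\varphi_{e,0}=1$ and the $\varphi_{e,m}$ are orthogonal in $L^2(P_0)$ with squared norms at most $2^m$. For Gaussian data this is Mehler's formula, with $\varphi_{e,m}=v^{-m/2}h_m((X_e-A_e)/\sqrt v)$. For binary data, $\varphi_{e,1}=X_e/(1+A_eX_e)$ and $\varphi_{e,m}=0$ for $m\ge2$. Multiplying over entries and averaging over $\eta$,
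\[
\frac{dP_x}{dP_0}=\sum_{\mathbf m}s(x)^{|\mathbf m|}\;\E\Big[\prod_eh_{m_e}(\eta_e)\Big]\prod_{e:m_e>0}\delta_e\varphi_{e,m_e}(X_e).
\]
This is an orthogonal sum over multi-indices $\mathbf m$, with $|\mathbf m|=\sum_em_e$. Terms with $|\mathbf m|$ odd vanish because of $\xi$. Terms with $|\mathbf m|=2$ vanish because $\E h_2(\eta_e)=0$ and distinct entries of $\eta$ are uncorrelated. So there is no term linear in $x$:
\[
\frac{dP_x}{dP_0}=1+\sum_{\ell\ge2}(x/2)^\ell\psi_\ell ,
\]
with orthogonal $\psi_\ell$ that do not depend on $x$. The two mixtures differ only in the terms $\ell>L$. It therefore suffices to show $\sum_\ell\|\psi_\ell\|_{L^2(P_0)}^2\le C_\alpha$.

\emph{The second moment.} Put $\theta=4\kappa/k$. Removing $\xi$ leaves the even terms unchanged and adds nonnegative odd terms to the sum of squares. So let $\eta,\eta'$ be independent copies with $\xi=1$. Then
\[
\sum_\ell\|\psi_\ell\|^2\le\E\prod_e(1+pF_e)\le\E\exp\Big(p\sum_eF_e\Big),\qquad
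F_e=\sum_{m\ge1}\theta^mh_m(\eta_e)h_m(\eta_e').
\]
By Cram\'er's inequality $|h_m(u)|\le Ce^{u^2/4}$, the $h_m$ are uniformly bounded on the range of $z$. Hence $|F_e|\le C_\alpha\theta<1$. By the choice of $z$, we have $\E h_m(\eta_e)=0$ for $1\le m\le2t$. Thus $\E F_e\le C_\alpha k^{-2t}\le C_\alpha n_1^{-2}$.

Now $F_{ij}$ is a fixed function of $u_i-u_j'$, where the $u_i,u_j'$ are independent and uniform on $\mathbb Z_q^2$. For a character $\gamma$ of this group, put $S_\gamma=n_1^{-1/2}\sum_i\gamma(u_i)$ and $S_\gamma'=n_2^{-1/2}\sum_j\gamma(u_j')$. Expanding in characters and using $p\sqrt{n_1n_2}\,\theta=4\kappa$,
\[
p\sum_eF_e\le C_\alpha+C_\alpha\kappa\sum_{\gamma\ne1}\big(|S_\gamma|^2+|S_\gamma'|^2\big),
\]
with $C_\alpha$ independent of $\kappa$. By Hoeffding's inequality, each $S_\gamma$ and $S_\gamma'$ with $\gamma\ne1$ is sub-Gaussian with an absolute constant. For $\kappa$ small in terms of $\alpha$, H\"older's inequality bounds the exponential moment by $C_\alpha$.
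\end{proof}

\end{document}
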